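# Grokking on Zipf Data: Layerwise Egalitarian Gradient Descent Learns Modular Addition from $p^{1+\varepsilon}$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Egalitarian gradient descent (EGD) equalizes the singular values of the gradient and is observed to grok modular addition quickly. We ask how much of the $p\times p$ table it needs to see when the second operands $b$ are sampled at independent random rates $\alpha_b$. The answer is governed by $S=p\,\mathbb E[\alpha^2]$.

If $S\ge p^{\varepsilon}$, then $O(1/\varepsilon)$ gradient steps, three of them column-normalized EGD steps of rank $O(\log p)$, learn all but a vanishing fraction of the table, apart from columns expected to contain fewer than $\log^4p$ examples. We prove this for a two-layer network of width $p^{O(1/\varepsilon)}$ with activation $|x|-1$. One embedding is frozen, the other starts at rank one, and training is layerwise, with resets and with batches grouped by the second operand. If $S\le p^{o(1)}$, every sign-equivariant polynomial learner of bounded degree outputs zero on almost the whole table.

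For power-law frequencies with exponent $s$, our bounds meet at $p^{3/2}$ examples for $s\le1/2$, at $p^{2-s}$ for $1/2\le s\le1$, and at $p^s$ for $s\ge1$. Zipf's law, $s=1$, is the best case. There $p^{1+\varepsilon}$ examples suffice, and no learner that ignores the names of the operands can improve on the exponent $1$.

## 1 Introduction

A network trained on part of the addition table modulo $p$ can fit that part long before it predicts the rest (Power et al., 2022). Saheb Pasand & Dohmatob (2026) attribute this delay to the spectrum of the gradient. Their remedy, EGD, replaces the gradient by its polar factor. They also test two cheaper variants, column normalization and low-rank truncation. Their modular arithmetic results are experiments on half of the table, and they leave the analysis of multilayer networks open.

We prove that the two variants, used together, recover the addition rule in a bounded number of steps. We also determine how the amount of data required depends on the frequencies of the operands. Unequal frequencies are a standard source of ill-conditioning, but here they can reduce the sample size from $p^{3/2}$ to nearly $p$.

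**Contributions.** Throughout, second operands are sampled at independent rates and first operands uniformly.

- *An End-to-End Guarantee.* For the wide network and layerwise procedure of Section 4, $S\ge p^\varepsilon$ suffices to learn almost all adequately sampled columns (Theorem 1). The procedure is not told the group structure or the individual rates.
- *A Matching Lower Bound.* Sign-equivariant polynomial learners of bounded degree fail when $S\le p^{o(1)}$, and one of them succeeds when $S\ge p^\varepsilon$ (Theorem 2).
- *A Phase Diagram.* For every power law we obtain the sample exponent, which is sharp for that class of learners. For $s\ge1$ it is sharp among all learners that ignore operand names (Corollary 1).

## 2 Related Work

**Grokking in Modular Arithmetic.** Gromov (2023) and Morwani et al. (2024) describe Fourier solutions. He et al. (2026) and Yarotsky et al. (2026) analyze training on the full table. Kumar & Sankaranarayanan (2026) prove delayed generalization on a random split, from an initialization calibrated on the data. The closest sample bounds are those of Mohamadi et al. (2024). They show that permutation-equivariant kernels need a constant fraction of the table, and that networks with large $\ell_\infty$-normalized margin generalize from $\tilde O(p^{5/3})$ uniform examples. Mallinar et al. (2024) observed that learned feature covariances become circulant, which is also our mechanism.

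**Spectral Optimizers.** EGD is closely related to Muon (Jordan et al., 2024), whose low-rank form is studied by He et al. (2025). Wang (2026) finds empirically that orthogonalization accounts for Muon's faster grokking. Vasudeva et al. (2025) and Kim et al. (2026) analyze spectral updates on imbalanced data. Layerwise schemes that overwrite a matrix with its gradient go back at least to Barak et al. (2022) and Damian et al. (2022).

**Helpful Input Distributions.** Biased inputs and curricula can make parities easier to learn (Daniely & Malach, 2020; Abbe et al., 2023). Saxena et al. (2025) report gains from tailored distributions in modular arithmetic, and Wang et al. (2026) study benefits of power laws for compositional tasks.

**Tensor Completion and Even Covers.** The exponent $3/2$ is familiar from tensor completion (Barak & Moitra, 2016). Our walk on pairs is a version of the second Kikuchi matrix (Wein et al., 2019), and its expansion is proved in the manner of Alon & Roichman (1994). Our lower bound counts even covers, as in Feige (2008). The smallest covers of interest include the quadrangle configurations studied by Gowers & Long (2020).

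## 3 Warm-up: The Dynamics of Second Moments

**Data Distribution.** Let $p$ be a large integer, not necessarily prime. Fix a law on $[0,1]$, which may depend on $p$. Draw rates $\alpha_b$, $b\in\mathbb Z_p$, independently from it, and write $\alpha$ for a generic rate. Given the rates, draw independent $\omega_{ab}\sim\mathrm{Bernoulli}(\alpha_b)$. The training set is $\Omega=\{(a,b):\omega_{ab}=1\}$, with labels $a+b$. Its expected size is $p^2\,\mathbb E\alpha$. Define
$$S:=p\,\mathbb E[\alpha^2].$$
This is the expected number of operands $b$ that are seen with both of two given first operands. Uniform sampling of $n$ examples has $S=n^2/p^3$.

**Model.** Let $U,V,W\in\mathbb R^{m\times p}$, and write $u_j,w_j$ for the rows of $U,W$. The logits are
$$f(a,b)=W^\top\sigma(Ue_a+Ve_b),\qquad \sigma(x)=|x|-1 .$$
The entries of $V$ are independent uniform signs, and those of $U$ stay in $[-1,1]$. Hence
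$$f(a,b)=\sum_{j=1}^m V_{jb}U_{ja}\,w_j. \tag{1}$$
For $I\subset\mathbb Z_p$, the batch loss is $L_I=\frac12\sum_{(a,b)\in\Omega,\,b\in I}\|f(a,b)-e_{a+b}\|^2$.

### 3.1 Vanilla Gradient Steps

Define $T_b$ by $T_be_a=\omega_{ab}e_{a+b}$. The network vanishes when $W=0$ or $U=0$, so
$$-\nabla_{w_j}L_I\big|_{W=0}=\sum_{b\in I}V_{jb}T_bu_j,\qquad -\nabla_{u_j}L_I\big|_{U=0}=\sum_{b\in I}V_{jb}T_b^\top w_j. \tag{2}$$
Suppose that the matrix held fixed has Gram matrix $C$ and is independent of the columns of $V$ in $I$. The expected Gram matrix of the gradient is then
$$\Phi(C)=\sum_{b\in I}T_bCT_b^\top\qquad\text{or}\qquad\Phi(C)=\sum_{b\in I}T_b^\top CT_b, \tag{3}$$
respectively. These maps act separately on each cyclic diagonal $C^d:=(C(a,a+d))_a$. The first sends $C^d$ to $A^dC^d$ and the second sends it to $(A^d)^\top C^d$, where
$$A^d(c,a)=\mathbf 1\{c-a\in I\}\,\omega_{a,c-a}\,\omega_{a+d,c-a}. \tag{4}$$
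For $d\ne0$, this is a random bipartite graph of mean degree $S|I|/p$. When the degree is large, repeated steps average every diagonal. The average is the circulant matrix
$$\operatorname{circ}(C)(a,a+d):=\frac1p\sum_xC(x,x+d),$$
whose eigenvectors are Fourier modes.

> **Insight #1.** *The rule propagates through pairs of examples that share an operand. The number of such pairs is quadratic in the sampling rates, so frequent operands count for more than their share.*

### 3.2 Extracting the Signal

The main diagonal has mean degree $|I|\,\mathbb E\alpha$, which can be far larger than $|I|\,\mathbb E\alpha^2$. The Gram matrix is then a large, slightly uneven diagonal matrix plus a small circulant one.

> **Insight #2.** *Column normalization turns the diagonal part into the identity, which has no effect on eigenvectors. Truncated EGD then keeps a few Fourier modes at unit strength, however weak they were.*

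## 4 Proposed Method: Truncated EGD with Column Normalization

Given $G\in\mathbb R^{m\times p}$, let $\mathsf D$ be the diagonal part of $G^\top G$. Let $(\lambda_i,v_i)$ be the eigenpairs of $K=\mathsf D^{-1/2}G^\top G\,\mathsf D^{-1/2}$, in decreasing order. Define
$$\mathrm{EGD}_r(G):=G\,\mathsf D^{-1/2}\sum_{i\le r}\lambda_i^{-1/2}v_iv_i^\top. \tag{5}$$
This normalizes the columns, sets the top $r$ singular values to one, and discards the others. The Gram matrix of (5) is the projector onto $v_1,\dots,v_r$.

Fix $\varepsilon\in(0,1]$. Let $t$ be the smallest even integer with $t\ge1+5/\varepsilon$, and put $\beta=p^{-\varepsilon/2}$ and $r=2\lceil16\log p\rceil$.

**Algorithm 1.**

1. Independently for each $b$, place $b$ in one of $I_1,\dots,I_{2t}$ with probability $\beta$ each, and otherwise in $I_{2t+1}$.
2. Draw $V$ and freeze it. Draw $z\sim\mathcal N(0,I_p)$ and set every row of $U$ to $z/(\sqrt m\|z\|)$.
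3. For $i=1,\dots,2t+1$, select $W$ if $i$ is odd and $U$ if $i$ is even. Set the selected matrix to zero, and compute the negative gradient $G$ of $L_{I_i}$ with respect to it. Replace the matrix by $\mathrm{EGD}_r(G)$ if $i\in\{t,2t,2t+1\}$, and by $G/\|G\|_F$ otherwise.

The algorithm makes one pass over $\Omega$. All entries of $U$ stay in $[-1,1]$, so (1) and (2) hold exactly.

### 4.1 Comparison with Vanilla Steps and Full-Rank EGD

In the infinite-width recursion (3), the final logits for $b\in I_{2t+1}$ are $BT_bU^\top Ue_a$. Here $B$ is the matrix applied to each row of the last gradient.

If the last step is vanilla or only column-normalized, then $B$ is diagonal. The correct logit of every unseen pair is then zero, because row $a+b$ of $T_b$ vanishes.

If the last two steps use full-rank EGD on gradients of full column rank, then $U^\top U=I$ and $B$ is again diagonal. The output is a positive multiple of $\omega_{ab}e_{a+b}$, which is pure memorization. In this procedure, therefore, generalization depends on the truncation.

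## 5 Main Results

### 5.1 Learning Above the Threshold

**Theorem 1.** *Fix $\varepsilon\in(0,1]$, and suppose that $S\ge p^\varepsilon$ and $m\ge p^{15t}$. For large $p$, each of the following holds with probability at least $1-p^{-\varepsilon/11}$.*

*(A) The output of Algorithm 1 satisfies $\arg\max_cf(a,b)_c=a+b$ for every $a$ and every $b\in I_{2t+1}$ with $p\alpha_b\ge\log^4p$. The set $I_{2t+1}$ omits at most a fraction $4tp^{-\varepsilon/2}$ of $\mathbb Z_p$.*

*(B) If $V$ is redrawn once, just before the last step, and that step uses all of $\Omega$, then the conclusion holds for every $b$ with $p\alpha_b\ge\log^4p$.*

### 5.2 Failure Below the Threshold

Encode the data as $Y_{abc}=\omega_{ab}\mathbf 1\{c=a+b\}$. A *degree-$D$ learner* is a family of polynomials $F_{abc}(Y)$ of degree at most $D$ that is *sign-equivariant*. This means that, for all sign vectors $\xi,\xi',\xi''$, multiplying every $Y_{abc}$ by $\xi_a\xi'_b\xi''_c$ multiplies every $F_{abc}$ by $\xi_a\xi'_b\xi''_c$.

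For an example, train all three matrices of the bilinear network (1) for $k$ steps of gradient descent with prescribed step sizes. Momentum, weight decay and linear gradient filters such as Grokfast (Lee et al., 2024) are allowed. Start from independent symmetric weights with finite moments. The loss is
$$\tfrac12\sum_{a,b}\Big(\sum_cY_{abc}^2\Big)\|f(a,b)\|^2-\sum_{a,b,c}Y_{abc}f(a,b)_c+\text{const}.$$
Sign changes of $Y$ are absorbed by the columns of $U,V,W$. The logits, averaged over the initialization, therefore form a degree-$D$ learner with $D$ depending only on $k$.

**Theorem 2.** *(A) For every degree-$D$ learner, the expected fraction of pairs $(a,b)$ on which some $F_{abc}$ is nonzero is at most*
$$D\,(D!)^4\max(1,S)^{D/2}\;\mathbb E\alpha .$$
*For fixed $D$ and $S\le p^{o(1)}$, this is at most $p^{-1/2+o(1)}$.*

*(B) If $S\ge p^\varepsilon$, there is a learner of degree $2t+3$ that, with probability at least $1-1/p$ for large $p$, is correct on every $(a,b)$ whose operand $b$ occurs in $\Omega$.*

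An exact SVD is not a polynomial, so part (A) does not apply to Algorithm 1. It identifies the threshold for a natural class of learners, and Theorem 1 shows that a trained network reaches that threshold.

### 5.3 Power Laws

Fix $s\ge0$, and let $q_i\propto i^{-s}$ be a probability vector on $\{1,\dots,p\}$. Give each $b$ an independent uniform rank $i(b)$. Draw each pair $(a,b)$ a Poisson number of times with mean $nq_{i(b)}/p$, so that $n$ examples are drawn in expectation. The distinct examples follow the model of Section 3 with $\alpha_b=1-e^{-nq_{i(b)}/p}$. Set
$$\gamma(s)=\begin{cases}3/2,&0\le s\le1/2,\\ 2-s,&1/2\le s\le1,\\ s,&s\ge1.\end{cases}$$

**Corollary 1 (Phase diagram).** *Fix $\varepsilon_0>0$. Accuracy is measured uniformly over the table.*

*(A) If $n\ge p^{\gamma(s)+\varepsilon_0}$, then Algorithm 1, with a suitable $\varepsilon=\varepsilon(s,\varepsilon_0)$ and $m\ge p^{15t}$, has accuracy $1-p^{-\Omega(1)}$ with probability $1-o(1)$. The variant in Theorem 1(B) has accuracy exactly one with probability $1-o(1)$.*

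*(B) If $n\le p^{\gamma(s)-\varepsilon_0}$, every learner of bounded degree outputs zero on an expected fraction $1-o(1)$ of the table.*

*(C) If $s\ge1$ and $n\le p^{s-\varepsilon_0}$, every algorithm that is equivariant under renaming the second operands has expected accuracy $o(1)$.*

Part (A) also applies when the first operand has a known law $q'$ with $\min q'\ge p^{-1-o(1)}$, such as Zipf's law. Keeping each draw with probability $(\min q')/q'_a$ makes that operand uniform and loses only a factor $p^{o(1)}$.

## 6 Concluding Remarks

In our sampling model, the threshold for learning modular addition is set by the overlap $S$, provided that the operands to be predicted have been seen often enough. Frequent operands reveal the Fourier features, and then polylogarithmically many examples of a rare operand determine its whole column. Column normalization and truncation let a network exploit this in a bounded number of steps.

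**Future Work.** Our procedure is stylized and its width is far from practical. We have not treated ReLU with cross-entropy, joint training from independent weights, or frequencies correlated with the arithmetic, such as small residues being common. We also do not know whether the sample exponents survive at width linear in $p$.

## Appendix A: Proofs

Put $\delta=p^{-\varepsilon/5}$ and $\eta=p^{-\varepsilon/10}$. Constants may depend on $\varepsilon$, and $\tilde O$ also hides powers of $\log p$. The expression $x\pm y$ denotes a number within $y$ of $x$.

Let $\Phi_i$ and $A_i^d$ be (3) and (4) for batch $I_i$. For $i\le2t$, the mean degree of $A_i^d$ is
$$\mu_0=\beta p\,\mathbb E\alpha\quad(d=0),\qquad \mu_d=\mu_1=\beta S\quad(d\ne0),$$
and $\mu_0\ge\mu_1\ge p^{\varepsilon/2}$. For the last step, define $\mu'_d$ in the same way, with $\beta$ replaced by $1-2t\beta$, or by $1$ in variant (B).

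We use the Davis–Kahan theorem in the following form. Suppose that a symmetric matrix $M_0$ has a gap $g$ after its $r$th eigenvalue, and that $M$ is symmetric with $\|M-M_0\|\le g/4$. Then their top-$r$ projectors differ in norm by at most $2\|M-M_0\|/g$.

### A.1 Proof of Theorem 1

We work on the events of Lemmas 1–4 in Section A.4, which fail with total probability $\tilde O(\eta)$. Call steps $1,\dots,t$ the first *round* and steps $t+1,\dots,2t$ the second. Since (2) is linear and (5) is scale-invariant, we may ignore positive scalar normalizations.

**The effect of a round.** Suppose that a round starts with $U^\top U=C$, and let $\Gamma$ be the Gram matrix of its last gradient. By Lemmas 1(ii) and 4(i),
$$\Gamma(a,a)=(1\pm O(\delta))\,\mu_0^t\,\frac{\operatorname{tr}C}{p},$$
and the off-diagonal part of $\Gamma$ is $\mu_1^t(H+N)$. Here $\|N\|_F\le p^{-8}\operatorname{tr}C$, the diagonal of $H$ is zero, and
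$$H(a,a+d)=\frac1p\sum_x\big(1+e_d(a,x)\big)\,C(x,x+d),\qquad |e_d(a,x)|\le6^t\delta\qquad(d\neq0). \tag{6}$$
The coefficients $e_d$ depend only on the data and the batches. The matrix $K$ in (5) therefore has the form
$$K=I+\theta\,\Delta(H+N)\Delta, \tag{7}$$
where $\theta>0$ and $\Delta$ is diagonal with entries $1\pm O(\delta)$. After the round, $U^\top U$ is the top-$r$ projector of $\Delta(H+N)\Delta$.

**First round.** Here $C=zz^\top$. Let $H_0$ and $P_0$ be as in Lemma 2. Lemmas 2 and 3 give
$$\|\Delta(H+N)\Delta-H_0\|=\tilde O(\delta).$$
The gap of $H_0$ is at least $\eta$, and $\delta=\eta^2$. So the resulting projector $P_1$ satisfies $\|P_1-P_0\|=\tilde O(\eta)$.

The $r$th eigenvalue of $H_0$ is at least one, so $\lambda_r(K)\ge1$ by (7). Lemma 4(ii) thus supplies the hypothesis of Lemma 4(i) for the next round.

**Second round.** Here $C=P_1$. Since $P_1$ is positive semidefinite, $\sum_x|P_1(x,x+d)|\le\operatorname{tr}P_1=r$. Since $P_1-P_0$ has rank at most $2r$,
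$$\Big|\sum_x(P_1-P_0)(x,x+d)\Big|\le2r\|P_1-P_0\|=\tilde O(\eta).$$
The matrix $P_0$ is circulant. Hence (6) shows that every entry of
$$M:=\Delta(H+N)\Delta+\frac rpI$$
is within $\tilde O(\eta)/p$ of the corresponding entry of $P_0$. By Lemma 5, the new projector $P_2=U^\top U$ satisfies
$$P_2(a,a')=P_0(a,a')\pm\tilde O(\eta)/p\qquad\text{for all }a,a'. \tag{8}$$
Also $\lambda_r(M)=1-o(1)>r/p$, so again $\lambda_r(K)\ge1$. Lemma 4(ii) now supplies the hypothesis of Lemma 4(iii).

**Last step.** Let $G$ be the last gradient and $\Gamma=G^\top G$. By (8) and Lemmas 1(i) and 4(iii),
$$\Gamma(c,c')=\mu_1'\big(P_0(c,c')\pm\tilde O(\eta)/p\big)\quad(c\ne c'),\qquad \Gamma(c,c)=(1\pm\tilde O(\eta))\,\mu_0'\,\frac rp .$$
Column normalization is therefore, up to a scalar, multiplication by a diagonal matrix $\Delta$ with entries $1\pm\tilde O(\eta)$.

By Cauchy–Schwarz, $\mu_0'/\mu_1'=\mathbb E\alpha/\mathbb E\alpha^2\le\sqrt{p/S}$. So the diagonal entries of $M:=\Delta\Gamma\Delta/\mu_1'$, like those of $P_0$, are $O(r/\sqrt{pS})$. Every column of $M-P_0$ thus has norm $\tilde O(\eta)/\sqrt p$.

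Let $\Lambda=\sum_{i\le r}\lambda_i^{-1/2}v_iv_i^\top$, formed from the eigenpairs of $M$. Lemma 5 gives
$$\Lambda(c,c')=P_0(c,c')\pm\tilde O(\eta)/p,\qquad\|\Lambda\|\le2. \tag{9}$$
The final $W$ is a positive multiple of $G\Delta\Lambda$.

**The logits.** Let $b$ belong to the last batch and satisfy $p\alpha_b\ge\log^4p$. By (1) and Lemma 4(iii), up to a positive scalar,
$$f(a,b)=\Lambda\Delta\,(T_bP_2+N_b)\,e_a,\qquad\|N_b\|_F\le rp^{-8}.$$
Using (8), (9) and $|P_0(\cdot,\cdot)|\le r/p$, we obtain
$$f(a,b)_c=\sum_x\omega_{xb}\Big(P_0(c,x+b)P_0(x,a)\pm\frac{\tilde O(\eta)}{p^2}\Big)\pm O(rp^{-8}). \tag{10}$$

The projector $P_0$ depends only on $z$. Given $z$ and the rates, the sum $\sum_x\omega_{xb}P_0(c,x+b)P_0(x,a)$ has independent terms bounded by $r^2/p^2$. Its variance is at most $p\alpha_br^4/p^4$. Its mean is $\alpha_bP_0(c,a+b)$, because $P_0$ is a circulant projector.

By Bernstein's inequality, the sum deviates from its mean by more than $\alpha_br/(8p)$ with probability at most $2\exp(-p\alpha_b/(256r^2))$. This is $e^{-\Omega(\log^2p)}$. Likewise $\sum_x\omega_{xb}\le2p\alpha_b$, except with probability $e^{-\Omega(\log^4p)}$. A union bound over $a,b,c$ turns (10) into
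$$f(a,b)_c=\alpha_b\Big(P_0(c,a+b)\pm\frac{r}{6p}\Big).$$
By Lemma 2(ii), this is at least $5\alpha_br/(6p)$ for $c=a+b$ and at most $4\alpha_br/(6p)$ for every other $c$.

The bound on the complement of $I_{2t+1}$ is a Chernoff bound, which completes (A). The last step required only that its columns of $V$ be independent of $U$ and the data. After redrawing $V$ this holds for all columns, which proves (B). $\square$

### A.2 Proof of Theorem 2

**(A)** Regard first operands, second operands and labels as three disjoint sets of vertices, and each training triple as a hyperedge. By sign-equivariance, in every monomial of $F_{abc}$ the vertices $a,b,c$ have odd total degree and all other vertices have even total degree.

Suppose that $F_{abc}(Y)\ne0$. Some monomial is then supported on training triples. Its triples of odd exponent form a set of size at most $D$ whose odd-degree vertices are exactly $a,b,c$. Choose an inclusion-minimal set with this property, and let $k$ be its size. Its incidence vectors are linearly independent over $\mathbb F_2$, since a subset with zero sum could be removed.

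We count such configurations. The abstract pattern is specified by three partitions of the $k$ triples, recording which of them share each kind of vertex. There are at most $(k!)^3$ patterns, and parity determines which vertices are $a,b,c$.

All other vertices have degree at least two. So a pattern has at most $(k+1)/2$ first operands, at most $(k+1)/2$ labels, and $J+1$ second operands with $J\le(k-1)/2$. Its number of vertices $v$ satisfies $v-k\le J+2$.

An embedding of the pattern assigns residues to the vertices and satisfies $k$ equations of the form $a'+b'-c'=0$. Modulo two, their coefficient matrix has full row rank. It therefore has a $k\times k$ minor with odd determinant, of absolute value at most $k!$.

By the Smith normal form, a square integer system with nonzero determinant has at most $|\det|$ solutions modulo $p$. Fixing the other $v-k$ variables shows that there are at most $k!\,p^{J+2}$ embeddings.

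An embedding that is injective on each kind of vertex uses distinct cells. The probability that they all lie in $\Omega$ is the product of $\mathbb E\alpha^{\deg}$ over its second operands, which is at most $\mathbb E\alpha\,(S/p)^J$. The expected number of pairs $(a,b)$ with a nonzero output is thus at most
$$\sum_{k\le D}(k!)^4\,p^2\,\mathbb E\alpha\,\max(1,S)^{D/2}.$$
Divide by $p^2$. The last claim follows from $\mathbb E\alpha\le\sqrt{S/p}$.

**(B)** Define $Q_{(c,c'),(a,a')}=\sum_bY_{abc}Y_{a'bc'}$ and
$$F_{abc}=\sum_{a',c'}Y_{a'bc'}\,\big[Q(Q^\top Q)^{t/2}\big]_{(c,c'),(a,a')}.$$
This has degree $2t+3$. It is sign-equivariant because the signs of all intermediate vertices cancel.

On the data, $Q$ preserves the difference within a pair. A nonzero term therefore has $c'-c=a'-a$ and $c'=a'+b$, which forces $c=a+b$.

The block of $Q$ with difference $d$ dominates every $A_i^d$ entrywise. By Lemma 1, all entries of the corresponding block of $Q(Q^\top Q)^{t/2}$ are positive. Hence $F_{a,b,a+b}>0$ whenever $b$ occurs in $\Omega$. $\square$

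### A.3 Proof of Corollary 1

We have $\alpha_b\asymp\min(1,nq_{i(b)}/p)$, and
$$q_1=p^{-(1-s)_++o(1)},\qquad q_p=p^{-\max(1,s)+o(1)}.$$

**(A)** Since $\gamma(s)\ge\max(1,s)$, every $b$ has $p\alpha_b\ge p^{\Omega(1)}$. If $s\le1/2$, every rate is at least a constant times $\min(1,n/p^2)$. Thus $S\gtrsim\min(p,n^2/p^3)\geq p^{\Omega(1)}$.

If $s>1/2$, then $nq_1/p\ge p^{\varepsilon_0-o(1)}$. The first $\min(p,p^{\varepsilon_0/(2s)})$ ranks then have rate at least $1/2$, and again $S\ge p^{\Omega(1)}$. Apply Theorem 1.

**(B) for $s\le1$.** Here $S\le(n/p)^2\|q\|_2^2=n^2p^{-2\gamma(s)+o(1)}\le1$. Apply Theorem 2(A).

**(B) and (C) for $s\ge1$.** The expected fraction of second operands that occur in $\Omega$ is at most
$$\frac1p\sum_i\min(1,ni^{-s})\le\frac{n^{1/s}(1+\log p)}{p}=o(1).$$
If $b$ does not occur, then every monomial of $F_{abc}$ vanishes, since $b$ must have odd degree in it. This proves (B).

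For fixed $a$, an equivariant algorithm has the same distribution of predictions at all unseen $b$. The correct labels are distinct, so at most one of these predictions is correct in expectation. This proves (C). $\square$

### A.4 Important Lemmas

**Lemma 1 (Mixing).** *With probability at least $1-1/p$, the following hold for all $d$.*

*(i) Every row and column sum of $A_i^d$ is $(1\pm\delta)\mu_d$ for $i\le2t$, and $(1\pm\delta)\mu_d'$ for the last step.*

*(ii) Each round acts on $C^d$, through (3), by a matrix whose entries are all $(1\pm6^t\delta)\mu_d^t/p$.*

*Proof.* Each row or column sum is a sum over $b$ of independent indicators with the stated mean. Since $\delta^2\mu_d\ge p^{\varepsilon/10}$, part (i) follows from Chernoff's bound and a union bound.

Let $R_b$ be the shift $e_a\mapsto e_{a+b}$, and let $\mathcal J=\mathbf1\mathbf1^\top/p$. Then $A_i^d=\sum_bZ_b$, where
$$Z_b=\mathbf1\{b\in I_i\}\,R_b\operatorname{diag}(\omega_{ab}\,\omega_{a+d,b})_a .$$
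These matrices are independent and have norm at most one. They satisfy $\mathbb EZ_b=(\mu_d/p)R_b$ and $\mathbb EZ_bZ_b^\top=\mathbb EZ_b^\top Z_b=(\mu_d/p)I$. In particular $\mathbb EA_i^d=\mu_d\mathcal J$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) concerns independent centered $p\times p$ matrices of norm at most $L$, whose left and right variances sum to matrices of norm at most $v$. It bounds the probability that their sum has norm at least $u$ by $2p\exp(-u^2/(2v+2Lu/3))$. With $L=2$ and $v=\mu_d$, it gives $\|A_i^d/\mu_d-\mathcal J\|\le\delta$ except with probability $2pe^{-\delta^2\mu_d/4}$.

Write each normalized factor of a round, transposed where required, as $\mathcal J+E_i$. Then:

- $\|E_i\|\le\delta$;
- $\|E_i\mathbf1\|_\infty\le\delta$ and $\|E_i^\top\mathbf1\|_\infty\le\delta$;
- both $E_i$ and $E_i^\top$ have $\ell_\infty\to\ell_\infty$ norm at most $3$.

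Expand the product into $2^t$ words. The word containing only $\mathcal J$ equals $\mathcal J$. The word containing no $\mathcal J$ has entries at most $\delta^t\le\delta/p$, by the choice of $t$.

Every other word equals $(\rho/p)(E_{\rm L}\mathbf1)(E_{\rm R}^\top\mathbf1)^\top$. Here $E_{\rm L}$ and $E_{\rm R}$ are the possibly empty products before the first $\mathcal J$ and after the last one. The scalar satisfies $|\rho|\le\delta^\ell$, where $\ell$ counts the factors $E_i$ in between. At least one $E_i$ occurs, so the entries are at most $3^t\delta/p$. Summing the words proves (ii). $\square$

**Lemma 2 (The initial spectrum).** *Let $H_0$ be the off-diagonal part of $\operatorname{circ}(zz^\top)$. With probability $1-\tilde O(\eta)$:*

*(i) $\|z\|^2\le2p$ and $\|H_0\|=O(\log p)$. The $r$th eigenvalue of $H_0$ is at least one and exceeds the next by at least $\eta$.*

*(ii) The top-$r$ projector $P_0$ is circulant, with $|P_0(a,a')|\le P_0(a,a)=r/p$ and $P_0(a,a')\le r/(2p)$ for $a\ne a'$.*

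*Proof.* The eigenvalue of $H_0$ at frequency $k$ is $y_k-\|z\|^2/p$, where
$$y_k=\frac1p\Big|\sum_xz_xe^{2\pi ikx/p}\Big|^2=y_{-k}.$$
For $0<k<p/2$, the $y_k$ are independent standard exponentials. The variable $y_0$, and $y_{p/2}$ if $p$ is even, is $\chi_1^2$.

With probability $1-O(p^{-1/4})$, we have $\|z\|^2\le2p$ and $\max_ky_k\le6\log p$, the exceptional variables are below $\frac12\log p$, and more than $r$ of the exponentials exceed $\frac12\log p$. The spacing after the $(r/2)$th largest exponential is itself exponential with rate $r/2$. It is below $\eta$ with probability at most $r\eta/2$. This proves (i).

The set $\mathcal F$ of the top $r/2$ frequencies in $(0,p/2)$ is a uniformly random subset, and
$$P_0(a,a+d)=\frac2p\sum_{k\in\mathcal F}\cos\frac{2\pi kd}p .$$
For $d\ne0$, the mean of this cosine over $0<k<p/2$ is nonpositive. By Hoeffding's inequality for sampling without replacement, its mean over $\mathcal F$ exceeds $1/2$ with probability at most $e^{-r/16}\le p^{-2}$. A union bound over $d$ proves (ii). $\square$

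**Lemma 3 (Comparison of moments).** *Let $H$ be given by (6) with $C=zz^\top$. Given the data and batches, $\|H-H_0\|=O(\delta\log p)$ with probability at least $1-1/p$.*

*Proof.* The matrix $E=H-H_0$ is symmetric, with zero diagonal and
$$E(a,a+d)=\frac1p\sum_xe_d(a,x)z_xz_{x+d}.$$
Expand $\operatorname{tr}E^{2h}$ into monomials in $z$. Every such monomial has nonnegative expectation. Replacing each $e_d(a,x)$ by $6^t\delta$ therefore gives
$$\mathbb E\operatorname{tr}E^{2h}\le(6^t\delta)^{2h}\,\mathbb E\operatorname{tr}H_0^{2h}\le p\,(6^t\delta\cdot8h)^{2h}.$$
The last inequality uses $\|y_k\|_{L^{2h}}\le4h$ and the fact that $\|z\|^2/p$ is the average of the $y_k$. Take $h=\lceil\log p\rceil$ and apply Markov's inequality. $\square$

**Lemma 4 (Finite width).** *For a matrix $X$ with rows $x_j$, put $\kappa(X)=\max_j\|x_j\|^2/\|X\|_F^2$. The initial $U$ has $\kappa=1/m$. Outside an event of probability $O(p^{-2})$, the following hold whenever the conclusions of Lemma 1 do.*

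*(i) Suppose that a round starts from $X$ with $\kappa(X)\le p^{4t}/m$. With normalizations omitted, its last gradient $G$ has $G^\top G$ within $p^{-8}\|X\|_F^2$, in Frobenius norm, of the image of $X^\top X$ under the $t$ maps $\Phi_i$.*

*(ii) If in addition the diagonal entries of $G^\top G$ are at least half their mean, and $\lambda_r(K)\ge1$, then $\kappa(\mathrm{EGD}_r(G))\le p^{4t}\kappa(X)$.*

*(iii) Suppose that $\kappa(U)\le p^{8t}/m$ before the last step, whose gradient $G$ has rows $g_j$. Then $G^\top G-\Phi_{2t+1}(U^\top U)$ has Frobenius norm at most $p^{-8}\|U\|_F^2$. So does $N_b:=\sum_jV_{jb}g_ju_j^\top-T_bU^\top U$, for every $b$ in the last batch.*

*Proof.* Consider one step, with $X$ the matrix held fixed. It is independent of the columns of $V$ in the current batch, because earlier batches use other columns. For a step on $W$,
$$G^\top G-\Phi(X^\top X)=\sum_j\sum_{b\ne b'}V_{jb}V_{jb'}\,T_bx_jx_j^\top T_{b'}^\top .$$
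A step on $U$ is the same with each $T_b$ transposed.

The signs $V_{jb}V_{jb'}$, for distinct $(j,\{b,b'\})$, are orthonormal. The conditional second moment of the Frobenius norm is therefore at most $2p^2\sum_j\|x_j\|^4\le2p^2\kappa(X)\|X\|_F^4$. With probability at least $1-2p^{-2}$,
$$\|G^\top G-\Phi(X^\top X)\|_F\le p^2\kappa(X)^{1/2}\|X\|_F^2. \tag{11}$$
Similarly, $\mathbb E\sum_b\|N_b\|_F^2\le p^2\sum_j\|u_j\|^4$, so all the $N_b$ obey the same bound except with probability $p^{-2}$. Assume these events at every step. Part (iii) follows from $m\ge p^{15t}$ and $t\ge6$.

We always have $\|g_j\|\le p\|x_j\|$. Lemma 1(i) gives $\operatorname{tr}\Phi(X^\top X)\ge\|X\|_F^2$. As long as $\kappa(X)\le p^{8t}/m$, inequality (11) then yields $\|G\|_F^2\ge\|X\|_F^2/2$, and hence $\kappa(G)\le2p^2\kappa(X)$. By induction, $\kappa\le p^{7t}/m\le p^{-8t}$ throughout the round.

Each $\Phi_i$ increases Frobenius norms by a factor of at most $p$, and each step increases $\|X\|_F^2$ by a factor of at most $p^2$. Relative to the starting value of $\|X\|_F^2$, the accumulated error is at most
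$$\sum_{i=1}^tp^{t-i}\cdot p^2\,p^{-4t}\,p^{2(i-1)}\le tp^{-2t}\le p^{-8}.$$
This proves (i).

Under the hypotheses of (ii), row $j$ of (5) has squared norm at most $2p\|g_j\|^2/\|G\|_F^2$, while the whole matrix has squared Frobenius norm $r$. So $\kappa(\mathrm{EGD}_r(G))\le2p(2p^2)^t\kappa(X)\le p^{4t}\kappa(X)$. $\square$

**Lemma 5 (Entrywise perturbation).** *Let $P_0$ be a rank-$r$ orthogonal projector with constant diagonal $r/p$. Let $M$ be symmetric, with eigenpairs $(\lambda_i,v_i)$ in decreasing order. Suppose that every column of $M-P_0$ has norm at most $\zeta/\sqrt p$, where $\zeta\le1/10$. Then $|\lambda_i-1|\le\zeta$ for $i\le r$. Moreover, for $h\in\{0,1/2\}$, every entry of $\sum_{i\le r}\lambda_i^{-h}v_iv_i^\top-P_0$ is $O(\zeta r/p)$.*

*Proof.* We have $\|M-P_0\|\le\|M-P_0\|_F\le\zeta$, which gives the bound on the eigenvalues. Put $R=\sum_{i\le r}\lambda_i^{-h-2}v_iv_i^\top$. By Davis–Kahan, $\|R-P_0\|=O(\zeta)$.

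The matrix $\sum_{i\le r}\lambda_i^{-h}v_iv_i^\top$ equals $MRM$, so its $(a,a')$ entry is $(Me_a)^\top R\,(Me_{a'})$. Each $Me_a$ is within $\zeta/\sqrt p$ of $P_0e_a$, and $\|P_0e_a\|=\sqrt{r/p}$. The entry is therefore $P_0(a,a')\pm O(\zeta r/p)$. $\square$
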